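# Stable Rollouts Through Singular Control Barrier Function Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the ill-conditioning of a control barrier function (CBF) layer is amplified along a trajectory. For single integrators among ellipsoidal obstacles, the answer is decided by whether the obstacles have the same shape. Three balls in space already make the safety filter non-Lipschitz. Nevertheless, for any number of homothetic obstacles, we prove that rollouts of a Lipschitz state feedback are unique and locally Lipschitz in the initial state, with no rank condition. For separated balls, the result extends to time-dependent multi-agent policies and gives a Lipschitz training objective and first-order convergence of Euler rollouts. Conversely, any two non-homothetic shapes admit unbounded sensitivities, two disjoint ellipsoids can make a rollout non-unique, and two discs destroy Lipschitz dependence for a double integrator.

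## 1 Introduction

End-to-end training of a safe feedback controller solves

$$
\min_\theta\ F(\theta)=\mathbb E_{x\sim\rho}J_x(\theta),\qquad J_x(\theta)=\int_0^T\mathcal L(t,z,u)\,dt+G(z(T)), \tag{1}
$$

where the state $z$ starts at $x$. The control $u$ is the projection of a nominal policy $v_\theta(t,z)$ onto a polyhedron of CBF constraints.

Li et al. [1] scale this approach to large multi-agent systems. Their analysis assumes that the constraint matrix has full row rank and that $F$ is Lipschitz. They attribute failures of exact differentiation to ill-conditioned KKT systems, whose effect grows along the trajectory and with the number of agents and obstacles.

The rank assumption fails whenever an agent has more obstacles than controls. This raises a question about the control problem itself, whichever backward pass is used:

*If one CBF layer has unbounded sensitivity, must the rollout have unbounded sensitivity too?*

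### 1.1 Our Contributions

The standard route to stable rollouts is to prove that the filter is Lipschitz, using independence or constant rank of the active constraints [3, 4]. Under strict feasibility alone, optimization-based controllers can be non-Lipschitz and their closed loops can have several solutions [5]. A recent remedy changes the filter [6]. We keep the filter and estimate the flow directly. Appendix A discusses further related work.

1. **Stable rollouts without a rank condition.** For homothetic obstacles, we prove an explicit stability estimate that involves neither the dimension, nor the number of obstacles, nor a KKT condition number.

2. **Consequences for training.** For multi-agent single integrators among separated balls, we prove the Lipschitz property of $F$ assumed in [1]. The Euler discretization of (1) has error $O(\Delta t)$.

3. **Sharpness in shape and relative degree.** Homothety is necessary. Without it, even uniqueness can fail for a smooth policy and two disjoint obstacles. At relative degree two, Lipschitz dependence fails for discs.

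## 2 Background

### 2.1 Control Barrier Functions

Consider $\dot z=u$ in $\mathbb R^d$, $d\ge2$, with obstacles $\{h_i\le0\}$, where

$$
h_i(z)=\tfrac12\big((z-c_i)^\top Q_i(z-c_i)-r_i^2\big),\qquad Q_i\succ0,\quad r_i>0,\quad i=1,\dots,k.
$$

Write $a_i=\nabla h_i$, $\Omega=\{\min_i h_i>0\}$ and $\Omega_\eta=\{\min_i h_i\ge\eta\}$. For a gain $\kappa>0$, the CBF conditions [2] require nonnegative slacks

$$
s_i(z,u)=a_i(z)\cdot u+\kappa h_i(z).
$$

The filter $P(z,v)$ is the Euclidean projection of $v$ onto $\{u:s_i(z,u)\ge0\text{ for all }i\}$. Thus $u=P(z,v)$ if and only if there are multipliers with

$$
u=v+\sum_i\mu_ia_i,\qquad \mu_i\ge0,\quad s_i\ge0,\quad \mu_is_i=0. \tag{2}
$$

We call $\nu=\sum_i\mu_i$ the *total multiplier*.

On $\Omega$ the zero control is strictly feasible, so $|P(z,v)|\le|v|$ and $|P(z,v)-v|\le|v|$. The filter is nonexpansive in $v$ and continuous in $(z,v)$ (Lemma 10).

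A *rollout* is a solution of $\dot z=P(z,v(t,z))$. It satisfies $h_i(z(t))\ge e^{-\kappa t}h_i(z(0))$. By Peano's theorem, every bounded continuous policy therefore has a rollout on $[0,T]$ from every $x\in\Omega$.

### 2.2 Singular Layers

The loss of Lipschitz continuity in Robinson's example [3] occurs for very simple obstacles.

**Proposition 1.** *Let $\kappa=1$. For any three disjoint balls in $\mathbb R^3$ with non-collinear centers, there is a constant $v$ such that $P(\cdot,v)$ is neither locally Lipschitz nor locally one-sided Lipschitz on $\Omega$.*

The usual Grönwall argument is therefore unavailable, even for balls.

## 3 Sensitivity Along Trajectories

### 3.1 Assumptions

We use two alternative settings. In both, $|v|\le V$ with $V>0$.

**Assumption 2 (Common shape).** All $Q_i$ equal one matrix $Q$ with $I\preceq Q\preceq\chi I$. The policy $v=v(z)$ is $L$-Lipschitz.

Multiplying a barrier by a positive constant does not change the filter. Assumption 2 therefore covers every finite family of homothetic ellipsoids, overlapping or not.

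**Assumption 3 (Separated balls).** All $Q_i=I$, and all radii and all gaps between balls are at least $\ell>0$. The nominal signal $v=v(t)$ is $W$-Lipschitz.

Fix $\eta>0$. Call $(U,\sigma)$ a *margin* if every $z\in\Omega_{\eta e^{-\kappa T}}$ admits a control $u^0$ with $|u^0|\le U$ and $\min_i s_i(z,u^0)\ge\sigma>0$. Set

$$
\bar\nu=\frac{VU+V^2/4}{\sigma}.
$$

A margin always exists, namely $(0,\kappa\eta e^{-\kappa T})$. Under Assumption 3 we use $(\kappa\ell/8,\kappa\ell^2/8)$, which works for every $\eta$ by Lemma 11. In that case $\bar\nu=V/\ell+2V^2/(\kappa\ell^2)$.

Under Assumption 2, define

$$
\Lambda=\kappa+\chi\bar\nu+L,\qquad K=e^{\sqrt\chi},\qquad \lambda=3\sqrt\chi\,\Lambda .
$$

Under Assumption 3, define

$$
M=(\kappa+3\bar\nu)V+W,\qquad K=e^{V/(3\kappa\ell)},\qquad \lambda=\kappa+\bar\nu+\frac{2M}{\kappa\ell}.
$$

### 3.2 Stability Results

All proofs are in the Appendix. The first result compares a rollout with an arbitrary safe curve.

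**Theorem 4 (Stability).** *Under Assumption 2 or 3, each $x\in\Omega$ has exactly one rollout $z$. Let $w:[0,T]\to\Omega_\eta$ be Lipschitz, with defect $e=\dot w-P(w,v(t,w))$. If a path of length $d_0$ in $\Omega_\eta$ joins $x$ to $w(0)$, then for $t\le T$,*

$$
|w(0)-x|+\int_0^t|\dot w-\dot z|\,ds\le K\Big(e^{\lambda t}d_0+\int_0^te^{\lambda(t-s)}|e(s)|\,ds\Big). \tag{3}
$$

The left side bounds both the state error and the integrated control error. Some exponential growth is unavoidable. When a constant policy points at the center of a single ball, (2) shows that transverse perturbations grow at rate $\nu$.

Now consider $N$ agents with agent–obstacle constraints, as in [1]. The filter acts separately on each agent, while the policy may couple them. Put $\|z\|=\max_j|z^j|$.

**Theorem 5 (Training objective).** *Let the balls be separated as in Assumption 3. Suppose $\|v_\theta\|\le V$ and*

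$$
\|v_\theta(t,z)-v_{\theta'}(t',z')\|\le L\big(|t-t'|+\|z-z'\|+|\theta-\theta'|\big).
$$

*Take $K,\lambda$ as under Assumption 3, with $W=L(1+V)$. Rollouts from $\Omega^N$ are unique. Those for $(x,\theta)$ and $(x',\theta')$ satisfy*

$$
\max_j\Big(|x^j-x'^j|+\int_0^t|u^j-u'^j|\,ds\Big)\le Ke^{(\lambda+KL)t}\Big(\frac\pi2\|x-x'\|+Lt|\theta-\theta'|\Big). \tag{4}
$$

*If $\mathcal L$ and $G$ are locally Lipschitz and $\rho$ is concentrated on a bounded subset of $\Omega^N$, then $F$ is Lipschitz.*

The constants in (4) do not depend on $N$, $d$ or $k$. The policy bounds are used only along the trajectories being compared, so they hold for networks with Lipschitz activations under the compactness assumption of [1].

**Theorem 6 (Discretization).** *In the setting of Theorem 5, let $\hat u$ be the piecewise constant control of the explicit Euler rollout on a uniform grid with $\kappa\Delta t<1$. Then*

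$$
\max_j\int_0^T|\hat u^j-u^j|\,dt\le C\Delta t,
$$

*where $C$ depends only on $T,\kappa,\ell,V,L$. The discretized objective is within $O(\Delta t)$ of $F$, uniformly in $\theta$.*

By Proposition 1, a single Euler step can still have an arbitrarily large derivative. Theorem 6 limits the effect of these spikes: the discretized objective changes by at most $O(|\theta-\theta'|+\Delta t)$.

## 4 Sharpness

The common shape in Assumption 2 is necessary.

**Theorem 7 (Characterization).** *For a set $\mathcal S$ of positive definite $d\times d$ matrices, the following are equivalent.*

1. *The matrices in $\mathcal S$ are pairwise proportional.*
2. *For every finite family of obstacles with $Q_i\in\mathcal S$, every bounded Lipschitz policy $v(z)$ and every $T$, rollouts are unique and $x\mapsto z_x\in C([0,T];\mathbb R^d)$ is locally Lipschitz on $\Omega$.*

*If the first statement fails, the second fails for two disjoint obstacles and a $C^\infty$ policy.*

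Different shapes can also destroy uniqueness.

**Theorem 8 (Non-uniqueness).** *Let $\kappa=1$, and consider the two disjoint ellipsoids in $\mathbb R^3$ defined by*

$$
h_\pm(z)=z_1^2\pm2z_1z_2+2z_2^2+z_3^2-2z_1+\tfrac32 .
$$

*There is a bounded, Lipschitz, $C^\infty$ policy $v(z)$ with two distinct rollouts from $(0,0,1)\in\Omega$.*

The quadratic program is strictly feasible throughout this example. Yet for a terminal cost that distinguishes the two rollouts, $J_x$ is not well defined.

Finally, consider the double integrator $\ddot z=u$ with the high-order CBF conditions $(\frac d{dt}+1)^2h_i\ge0$ [7]. Its filter satisfies (2) with $s_i=a_i\cdot u+|\dot z|^2+2a_i\cdot\dot z+h_i$.

**Theorem 9 (Relative degree two).** *Take the unit discs centered at $(\pm2,0)$. There are an analytic nominal signal $v(t)$, a rollout on a bounded time interval, and $c>0$ with the following property. For every small $\delta>0$, another rollout starts within $O(\delta)$ of its initial state, and at some time in the interval their velocities differ by at least $c\sqrt\delta$. Up to that time, both satisfy $h_i>0$, $\dot h_i+h_i>0$ and strict feasibility.*

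## 5 Conclusion

The conditioning of one CBF layer does not determine the sensitivity of a rollout. For single integrators among separated balls, layer Jacobians can be unbounded while rollouts obey a bound independent of the numbers of agents and obstacles. Changing the shapes or the relative degree can make the sensitivity infinite. In those examples the instability belongs to the continuous-time closed loop and is independent of the solver.

## Appendix A. Related Work

The closest work is that of Mestres, Allibhoy and Cortés [5]. Under strict feasibility, they obtain pointwise Lipschitz and Hölder regularity of optimization-based controllers, and uniqueness of trajectories in special cases. Their Example 4.2 shows that uniqueness fails for this general class. Theorem 8 obtains that failure for the standard obstacle-avoidance filter of a single integrator. We know of no earlier result that gives Lipschitz rollouts for a class of non-Lipschitz CBF filters.

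Recent analyses of optimization layers and safety filters avoid the singularity studied here. They assume independent active constraints [8] or work with fixed constraint normals [9, 10].

Two ideas in our proofs have precedents. The identity used in Lemma 11 identifies the constraint polyhedron with a power cell, a construction used for navigation by Arslan and Koditschek [11]. The principle that trajectories can be unique when they cross the irregularities of a vector field transversally appears in Bressan [12]. We also use two classical tools, the logarithmic barrier and the Alekseev–Gröbner formula.

## Appendix B. Proof of Stability

The proof has three parts. We smooth the filter, show that the unbounded part of its Jacobian has rank one, and bound the time integral of that part using the total multiplier.

### B.1 Smoothing the Filter

For $\varepsilon>0$ and $z\in\Omega$, let $P_\varepsilon(z,v)$ minimize $\frac12|u-v|^2-\varepsilon\sum_i\log s_i(z,u)$. The minimizer exists, is unique, and is smooth in $(z,v)$ by the implicit function theorem. It satisfies

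$$
u=v+\sum_i\mu_ia_i,\qquad s_i>0,\qquad\mu_is_i=\varepsilon. \tag{5}
$$

Below, $o(1)$ tends to zero uniformly as $\varepsilon\to0$, with the obstacles fixed.

**Lemma 10.** *We have $|P_\varepsilon-P|\le\sqrt{k\varepsilon}$, so $P$ is continuous. For $z\in\Omega_{\eta e^{-\kappa T}}$ and $|v|\le V$, the total multiplier is at most $\bar\nu$ in (2) and at most $\bar\nu+o(1)$ in (5).*

*Proof.* Mark the solution of (2) with stars. Subtracting (2) from (5) gives

$$
|u-u^*|^2=\sum_i(\mu_i-\mu_i^*)(s_i-s_i^*)\le k\varepsilon .
$$

With $u^0$ from the margin,

$$
\sigma\nu\le\sum_i\mu_is_i(z,u^0)=k\varepsilon+(u-v)\cdot(u^0-u)\le k\varepsilon+(V+\sqrt{k\varepsilon})U+V^2/4 .
$$

The same computation with $\varepsilon=0$ applies to (2). ∎

**Lemma 11.** *For separated balls, $(\kappa\ell/8,\kappa\ell^2/8)$ is a margin on all of $\Omega$. Moreover, if $|u|\le\kappa\ell$, then $s_i(z,u)\ge\kappa\ell^2/8$ for all but at most one $i$.*

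*Proof.* Any point is at distance at least $\ell/2$ from every ball other than a nearest one. Let ball 1 be nearest to $z\in\Omega$. For $i\ne1$,

$$
h_i(z)=\tfrac12(|a_i|-r_i)(|a_i|+r_i)\ge\ell|a_i|/4 .
$$

Hence $u^0=(\kappa\ell/8)\,a_1/|a_1|$ gives $s_i\ge\kappa\ell|a_i|/8\ge\kappa\ell^2/8$ for every $i$.

For the second claim, put $q=z+u/\kappa$. Then $s_i=\kappa h_i(q)-|u|^2/(2\kappa)$. A ball at distance at least $\ell/2$ from $q$ has $h_i(q)\ge5\ell^2/8$, which gives the bound. ∎

### B.2 Structure of the Jacobian

Let all $Q_i=Q$. At a solution of (5), define

$$
y=u+\kappa z,\qquad \omega_i=\frac{\varepsilon}{s_i^2},\qquad D=\Big(I+\sum_i\omega_ia_ia_i^\top\Big)^{-1},\qquad b=D\sum_i\omega_ia_i .
$$

Note that $0\prec D\preceq I$.

**Lemma 12.** *For a first-order variation $(\delta z,\delta v)$, put $p=(\kappa I+\nu Q)\delta z+\delta v$. Then*

$$
\delta y=Dp-(u^\top Q\,\delta z)\,b, \tag{6}
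$$

$$
|\delta y|^2+(u^\top Q\,\delta z)\,\delta\nu\le p\cdot\delta y. \tag{7}
$$

*Proof.* Differentiating (5) and the definition of $s_i$ gives

$$
\delta y=p+\sum_i\delta\mu_i\,a_i,\qquad \delta s_i=a_i\cdot\delta y+u^\top Q\,\delta z,\qquad \delta\mu_i=-\omega_i\,\delta s_i .
$$

Eliminating $\delta\mu_i$ and $\delta s_i$ gives (6). For (7), use

$$
0\ge\sum_i\delta\mu_i\,\delta s_i=(\delta y-p)\cdot\delta y+(u^\top Q\,\delta z)\,\delta\nu. \qquad∎
$$

Mollify $v$ to a smooth $v_\varepsilon$ with the same bounds, converging uniformly to $v$. Put $f_\varepsilon(t,z)=P_\varepsilon(z,v_\varepsilon(t,z))$. This field converges uniformly to $P(z,v(t,z))$. It is bounded and has positive slacks, so its trajectories starting in $\Omega_\eta$ at a time in $[0,T]$ exist and stay in $\Omega_{\eta e^{-\kappa T}}$ until time $T$.

**Lemma 13.** *Under Assumption 2 or 3, every such trajectory satisfies, for $s\le t\le T$,*

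$$
\int_s^t\|\partial_zf_\varepsilon\|\,d\tau\le\log K+\lambda(t-s)+o(1).
$$

*Proof.* By Lemma 10, $|u|\le V$ and $\nu\le\bar\nu$ up to $o(1)$. The constants depend continuously on these bounds, so we suppress those errors. By (6),

$$
\partial_zf_\varepsilon=-\kappa(I-D)+D(\nu Q+\partial_zv_\varepsilon)-b\,(Qu)^\top. \tag{8}
$$

Only the last term can be large. Apply Lemma 12 to the time derivative along the trajectory, so that $\delta z=u$. With $|u|_Q^2=u^\top Qu$, we obtain

$$
|b|\,|u|_Q^2\le|\dot y|+|p|,\qquad |\dot y|^2+\dot\nu\,|u|_Q^2\le|p|\,|\dot y|. \tag{9}
$$

*Under Assumption 2.* The first two terms of (8) have total norm at most $\Lambda$, and $|p|\le\Lambda|u|_Q$. The field is smooth and autonomous, so $u$ vanishes either always or never. In the first case the last term of (8) is zero.

Otherwise set $S=|\dot y|/|u|_Q$. Then (9) gives $S^2+\dot\nu\le\Lambda S$. Since $S^2\ge2\Lambda S-\Lambda^2$,

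$$
S\le\Lambda-\dot\nu/\Lambda,\qquad\text{so}\qquad\int_s^tS\,d\tau\le\Lambda(t-s)+1,
$$

where we used $0\le\nu\le\Lambda$. Also $|Qu|\le\sqrt\chi\,|u|_Q$, so (9) gives $|b|\,|Qu|\le\sqrt\chi\,(S+\Lambda)$. The integral of the norm of (8) is therefore at most $\sqrt\chi\,(1+3\Lambda(t-s))$.

*Under Assumption 3.* Here $|p|\le(\kappa+\bar\nu)V+W$. Put $E=\nu|u|^2$. Since $\dot u=\dot y-\kappa u$, we have $\dot E\le\dot\nu|u|^2+2\bar\nu V|\dot y|$. Thus (9) gives $|\dot y|^2+\dot E\le M|\dot y|$. As before, $|\dot y|\le M-\dot E/M$, and so

$$
\int_s^t|\dot y|\,d\tau\le M(t-s)+\frac{\bar\nu V^2}{M}\le M(t-s)+\frac V3. \tag{10}
$$

If $|u|\ge\kappa\ell$, then (9) gives $|b||u|\le(|\dot y|+M)/(\kappa\ell)$.

If $|u|\le\kappa\ell$, Lemma 11 gives $\omega_i=O(\varepsilon)$ for all indices except one, say $j$. The vector $b$ minimizes $|b|^2+\sum_i\omega_i(a_i\cdot b-1)^2$. Testing this with $a_j/|a_j|^2$ gives $|b|^2\le\ell^{-2}+O(\varepsilon)$. The error is uniform because $|a_i|/|a_j|\le1+|c_i-c_j|/\ell$. Hence $|b||u|\le V/\ell+o(1)\le M/(\kappa\ell)+o(1)$.

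In both cases,

$$
\|\partial_zf_\varepsilon\|\le\kappa+\bar\nu+\frac{|\dot y|+M}{\kappa\ell}+o(1).
$$

Integrating and using (10) proves the claim. ∎

### B.3 Proof of Theorem 4

Let $\Phi_{s,t}$ be the flow of $f_\varepsilon$, and let $X_{s,t}(q)$ be its Jacobian at $q\in\Omega_\eta$. The function $m(t)=1+\int_s^t\|\partial_\tau X_{s,\tau}\|\,d\tau$ dominates $\|X_{s,t}\|$. The variational equation then gives $\dot m\le\|\partial_zf_\varepsilon\|\,m$. By Lemma 13,

$$
1+\int_s^t\|\partial_\tau X_{s,\tau}(q)\|\,d\tau\le(K+o(1))\,e^{\lambda(t-s)}. \tag{11}
$$

Let $\gamma$ be the path from $x$ to $w(0)$, parametrized by length. Put $z_\varepsilon(t)=\Phi_{0,t}(x)$ and $e_\varepsilon=\dot w-f_\varepsilon(t,w)=e+o(1)$. Integrating the derivatives of $r\mapsto\Phi_{0,t}(\gamma(r))$ and $s\mapsto\Phi_{s,t}(w(s))$ yields

$$
w(t)-z_\varepsilon(t)=\int_0^{d_0}X_{0,t}(\gamma(r))\gamma'(r)\,dr+\int_0^tX_{s,t}(w(s))e_\varepsilon(s)\,ds .
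$$

Differentiating in $t$ gives, almost everywhere,

$$
\dot w-\dot z_\varepsilon=e_\varepsilon(t)+\int_0^{d_0}\partial_tX_{0,t}(\gamma(r))\gamma'(r)\,dr+\int_0^t\partial_tX_{s,t}(w(s))e_\varepsilon(s)\,ds .
$$

Integrate the norm, add $|w(0)-x|\le d_0$, and apply Fubini's theorem and (11). This proves (3) with $z_\varepsilon$ in place of $z$, up to $o(1)$.

Now let $z$ be any rollout from $x$. It lies in $\Omega_{\eta'}$ for some $\eta'>0$ and has zero defect. Apply the estimate just proved with $w=z$, $d_0=0$ and $\eta'$ in place of $\eta$. It gives $\int_0^T|\dot z-\dot z_\varepsilon|\,dt\to0$. Since $z_\varepsilon$ does not depend on the choice of $z$, the rollout is unique. Letting $\varepsilon\to0$ proves (3). ∎

## Appendix C. Proof of the Training Results

### C.1 Proof of Theorem 5

Take any two rollouts $z,z'$ for the given data. The signal $t\mapsto v_\theta^j(t,z(t))$ is $L(1+V)$-Lipschitz, and $z^j$ is its rollout under Assumption 3. By nonexpansiveness, the defect of $z'^j$ for this signal is at most $L(\|z-z'\|+|\theta-\theta'|)$.

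To join $x^j$ to $x'^j$, enlarge the balls slightly, keeping them disjoint and away from both points. In the segment between the points, replace each chord by a shortest great-circle arc. The resulting path lies in $\Omega$ and has length at most $\frac\pi2|x^j-x'^j|$.

Let $m(t)$ denote the left side of (4), so that $\|z(t)-z'(t)\|\le m(t)$. Theorem 4 applies with constants independent of $\eta$ and gives

$$
e^{-\lambda t}m(t)\le K\Big(\frac\pi2\|x-x'\|+Lt|\theta-\theta'|\Big)+KL\int_0^te^{-\lambda s}m(s)\,ds. \tag{12}
$$

Grönwall's inequality gives (4), and hence uniqueness.

For bounded initial states, all states and controls remain in a bounded set. There the costs are Lipschitz, so $|J_x(\theta)-J_x(\theta')|\le C\,m(T)$. Taking expectations proves the last claim. ∎

### C.2 Proof of Theorem 6

Fix an agent. Let $w$ be its Euler polygon, with velocity $\hat u_n$ on $[t_n,t_{n+1}]$. Convexity gives $h_i(w(t_n+\tau))\ge(1-\kappa\tau)h_i(w(t_n))$ for $0\le\tau\le\Delta t$, so $w$ stays in $\Omega$.

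Let $\tilde v(t)$ be this agent's nominal control along the joint polygon. It is $W$-Lipschitz. Set $\tilde u=P(w,\tilde v)$, so that $\tilde u(t_n)=\hat u_n$. Choose multipliers at each time, and put $y=\tilde u+\kappa w$ and $E=\nu|\tilde u|^2$. We will bound the total variation of $\tilde u$.

Between two times, write $\Delta$ for differences and $\langle\cdot\rangle$ for averages of the endpoint values. Since the barriers are quadratic, the following identities are exact:

$$
\Delta y=(\kappa+\langle\nu\rangle)\Delta w+\Delta\tilde v+\sum_i\Delta\mu_i\langle a_i\rangle,\qquad \Delta s_i=\langle a_i\rangle\cdot\Delta y+\langle\tilde u\rangle\cdot\Delta w .
$$

Complementarity gives $\sum_i\Delta\mu_i\Delta s_i\le0$. Therefore

$$
|\Delta y|^2+\Delta\nu\,\langle\tilde u\rangle\cdot\Delta w\le\Delta y\cdot\big((\kappa+\langle\nu\rangle)\Delta w+\Delta\tilde v\big).
$$

On a subinterval of step $n$ of length $\tau$, we have $\Delta w=\tau\hat u_n$. Use $\Delta\nu\langle\tilde u\rangle=\Delta(\nu\tilde u)-\langle\nu\rangle\Delta\tilde u$ and $\Delta\tilde u\cdot\hat u_n\le V|\Delta y|$ to obtain

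$$
\frac{|\Delta y|^2}{\tau}+\Delta(\nu\tilde u)\cdot\hat u_n\le\big((\kappa+2\bar\nu)V+W\big)|\Delta y| .
$$

Sum over any partition refining the grid, and let $Y=\sum|\Delta y|$. Within step $n$, the second terms on the left add to

$$
E(t_{n+1})-E(t_n)-\nu(t_{n+1})\,\tilde u(t_{n+1})\cdot\big(\tilde u(t_{n+1})-\tilde u(t_n)\big).
$$

Since $\sum|\Delta\tilde u|\le Y+\kappa VT$, the Cauchy–Schwarz inequality gives

$$
\frac{Y^2}{T}\le\sum\frac{|\Delta y|^2}{\tau}\le MY+\bar\nu V^2(1+\kappa T).
$$

Thus the total variation of $\tilde u$ is at most a constant $C_1(T,\kappa,\ell,V,L)$. It follows that $\int_0^T|\dot w-\tilde u|\,dt\le C_1\Delta t$.

Repeat the proof of Theorem 5 with the Euler polygon in place of $z'$. The only change to (12) is an additional term $KC_1\Delta t$, which proves the control estimate. The objective estimate follows from local Lipschitz continuity of the costs, since the quadrature error along the polygon is also $O(\Delta t)$. ∎

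## Appendix D. Proof of Singularity and Sharpness

### D.1 Proof of Proposition 1

Put the centers in the plane $z_3=0$. Place the origin at the point of this plane where $h_1=h_2=h_3$. The common value is positive because the balls are disjoint. Write it as $\varrho^2/2$, so that

$$
h_i(z)=\tfrac12(|z|^2+\varrho^2)-c_i\cdot z,\qquad |c_i|>\varrho .
$$

The circle $|z|=\varrho$ in this plane meets ball $i$ at $\varrho c_i/|c_i|$. Being connected, it cannot be covered by the three disjoint balls, so it contains a point $z^0\in\Omega$.

Take $v=\sum_ic_i-4z^0$. For $z=z_\parallel+z_3e_3$ with $z_3\ne0$, set

$$
\nu(z)=\frac{|z|^2-\varrho^2}{2z_3^2}-1,\qquad u(z)=-z_\parallel+\nu(z)z_3e_3 .
$$

Substitution shows that all three slacks vanish. The stationarity equation in (2) holds if

$$
\sum_i\mu_i=\nu,\qquad\sum_i\mu_ic_i=v+(1+\nu)z_\parallel .
$$

This linear system is nonsingular because the centers are not collinear. Its solution at $(z_\parallel,\nu)=(z^0,3)$ is $(1,1,1)$.

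Hence $P(z,v)=u(z)$ on the open set where $z$ is near $z^0$ and $\nu(z)$ is near 3. This set accumulates at $z^0$. On it, $\nabla_{z_\parallel}u_3=z_\parallel/z_3$ is unbounded, while all other entries of the Jacobian are bounded. So both the norm of the Jacobian and the largest eigenvalue of its symmetric part are unbounded near $z^0$. ∎

### D.2 Proof of Theorem 7

Theorem 4 shows that the first statement implies the second.

Suppose $Q_1,Q_2$ are not proportional. After rescaling $Q_2$, choose linear coordinates in which $Q_1=I$ and $Q_2=\operatorname{diag}(q_j)$, with $q_1<1<q_2$. Choose $\beta=(\beta_1,\beta_2,0,\dots,0)$ with $\beta_1,\beta_2>0$ and

$$
\beta_1^2+\beta_2^2=\beta_1^2/q_1+\beta_2^2/q_2=:2m_0 .
$$

The functions $h_i=\frac12z^\top Q_iz-\beta\cdot z+m$ have the same minimum $m-m_0$, attained at different points. For $m>0$ slightly below $m_0$, they define two disjoint ellipsoids.

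Let $\xi=(\sqrt{q_2-1},\sqrt{1-q_1},0,\dots,0)$. Then $\xi^\top(Q_1-Q_2)\xi=0$, so $h_1(\alpha\xi)=h_2(\alpha\xi)=:\psi(\alpha)$. We have $\psi(0)=m$ and $\psi'(0)<0$. For small $T$, the equation $\psi(\alpha(t))=me^{-\kappa t}$ therefore defines a smooth function on $[-T,0]$ with $\alpha(0)=0$ and $\dot\alpha>0$. Along $z(t)=\alpha(t)\xi$, both slacks vanish.

Return to Euclidean coordinates. On this segment, $a_1-a_2=\alpha g$ for a fixed vector $g\ne0$ orthogonal to the segment. The vector $a_1$ is not orthogonal to the segment, so $a_1,a_2$ are independent for $t<0$.

Define $v(z(t))=\dot z-a_1-a_2$ and extend it to a smooth compactly supported field. By (2), $z$ is a rollout from $x=z(-T)$ with multipliers $(1,1)$.

Fix $t\in(-T,0)$. Near $z([-T,t])$, the projection with both constraints imposed as equalities has smooth positive multipliers, so it equals the filter. The flow $\Phi$ from time $-T$ to time $t$ is thus smooth near $x$, and

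$$
h_i\circ\Phi=e^{-\kappa(t+T)}h_i,\qquad i=1,2 .
$$

Differentiate at $x$ and subtract the two equations:

$$
\alpha(t)\,g^\top D\Phi(x)=e^{-\kappa(t+T)}\alpha(-T)\,g^\top .
$$

Hence $\|D\Phi(x)\|\ge e^{-\kappa T}|\alpha(-T)/\alpha(t)|$, which tends to infinity as $t\uparrow0$. No Lipschitz bound can hold uniformly on the time interval. ∎

### D.3 Proof of Theorem 8

Both quadratic parts are positive definite, and $h_\pm(2,\mp1,0)=-\frac12$. The obstacles are disjoint because $h_++h_-\ge1$.

Let $\beta$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $n\ge1$, the function $\beta_n(t)=\beta(n(n+1)t-n)$ increases only on $I_n=[\frac1{n+1},\frac1n]$. Define

$$
z_2(t)=\sum_{n\text{ odd}}4^{-n}\beta_n(t),\qquad B(t)=\sum_{n\text{ even}}8^{-n}\beta_n(t).
$$

These functions are smooth, nondecreasing and positive for $t>0$, and they satisfy $\dot z_2\dot B=0$. For $t>0$, put

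$$
z_1=\frac{e^{-t}B}{z_2},\qquad \mu=\frac{\dot z_2}{2z_1+4z_2}\ge0 .
$$

On $I_n$ we have $z_2\asymp4^{-n}$ and $B\asymp8^{-n}$. Their $j$th derivatives are at most $C_jn^{2j}$ times these sizes. Thus $z_1\asymp2^{-n}$, and each derivative of $z_1$ or $\mu$ is bounded on $I_n$ by $2^{-n}$ times a polynomial in $n$. Both functions therefore extend smoothly by zero to $t\le0$.

Define $z_3(t)$ near $t=0$ by $h_-(z(t))=\frac52e^{-t}$ and $z_3(0)=1$. It is smooth, with $\dot z_3(0)=-5/4$. Since $h_+-h_-=4z_1z_2=4e^{-t}B$, the slacks along this curve are

$$
s_-=0,\qquad s_+=4e^{-t}\dot B\ge0,
$$

and $\mu s_+=0$. By (2), with multipliers $\mu_+=\mu$ and $\mu_-=0$, the curve is a rollout for the signal $\tilde v=\dot z-\mu\nabla h_+(z)$. The definition of $\mu$ gives $\tilde v_2=0$.

Because $\dot z_3(0)\ne0$, time is locally a smooth function of $z_3$. Write $\tilde v$ as a function of $z_3$ and multiply by a cutoff equal to one near $z_3=1$. This gives a bounded, Lipschitz, smooth policy that depends only on $z_3$ and has zero second component.

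The reflection $z_2\mapsto-z_2$ preserves this policy and exchanges the two barriers. Hence $(z_1,-z_2,z_3)$ is also a rollout from $(0,0,1)$. The two rollouts differ for every small $t>0$. ∎

### D.4 Proof of Theorem 9

Here $h_\pm=\frac12(|z|^2\mp4z_1+3)$ and $a_\pm=z\mp2e_1$. Let $\phi(t)=(1+t)e^{-t}$, so that $(\frac d{dt}+1)^2\phi=0$ and $1-\phi=t^2/2+O(t^3)$. There is an analytic function $\zeta$ near zero with

$$
\zeta^2=(1-\phi)(36\phi-3),\qquad \zeta(t)=-\sqrt{33/2}\;t+O(t^2).
$$

On a short interval $[-T,0]$, define

$$
z=(6\phi,\zeta),\qquad z^\delta=\big(6\phi,\sqrt{\zeta^2+\delta\phi}\big),\qquad v=\ddot z-2z .
$$

Then $h_\pm(z^\delta)=\frac12(39\mp24+\delta)\phi$, and the same formula with $\delta=0$ holds for $z$. On both curves the slacks vanish, $h_\pm>0$, and $\dot h_\pm+h_\pm>0$. Since $a_\pm\cdot e_1>0$, a large multiple of $e_1$ is strictly feasible. Since $a_++a_-=2z$, the curve $z$ is a rollout with multipliers $(1,1)$.

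For $t<0$, the difference $g=z_2^\delta-\zeta$ can be written as

$$
g=\frac{\delta\phi}{2\zeta}\,\Gamma\Big(\frac{\delta\phi}{\zeta^2}\Big),\qquad \Gamma(s)=\frac{2}{1+\sqrt{1+s}} .
$$

Let $R\ge1$ and $t_\delta=-R\delta^{1/4}$. On $[-T,t_\delta]$ we have $\delta/t^2\le\sqrt\delta$, and differentiation gives

$$
|g|\le\frac{C\delta}{|t|},\qquad \dot g=-\frac{\delta\phi\dot\zeta}{2\zeta^2}\big(1+O(|t|)+O(\sqrt\delta)\big),\qquad |\ddot g|\le\frac{C\delta}{|t|^3},
$$

with constants independent of $R$.

The stationarity equation $\ddot z^\delta=v+\mu_+a_+(z^\delta)+\mu_-a_-(z^\delta)$ is equivalent to

$$
\mu_++\mu_--2=\frac{\ddot g-2g}{\zeta+g},\qquad \mu_+-\mu_-=3\phi\,(\mu_++\mu_--2).
$$

Both right sides are $O(\delta/t^4)=O(R^{-4})$. Fix $R$ so large that both multipliers are positive. Then $z^\delta$ is a rollout on $[-T,t_\delta]$. Its initial position and velocity differ from those of $z$ by $O(\delta)$, while $|\dot g(t_\delta)|\ge c\sqrt\delta$. ∎

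## Appendix E. Final Discussion

**Why a common shape helps.** In Lemma 12, moving the state changes every slack by the same extra term $u^\top Q\,\delta z$. The filter can be singular only through this one linear functional. Along a single-integrator trajectory, $\delta z=u$, so the functional is positive. A large Jacobian then forces the total multiplier to fall quickly, and a bounded nonnegative multiplier cannot do so for long. With different shapes, the relevant quadratic form is a combination of the $Q_i$ and can be indefinite. The trajectory in Theorem 7 follows one of its null directions.

**Limitations.** The stability results use a common linear gain, exact solutions of the quadratic program, and no input bounds or inter-agent constraints. They do not cover time-dependent policies among overlapping obstacles. Theorems 7 and 9 concern dependence uniformly in time, so a particular cost may be better behaved. The results describe the true rollouts and make no claim about the bias of Jacobian-free backpropagation or the cause of any particular numerical failure in [1].
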